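\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ac}{\mathbf{a}}
\newcommand{\mg}{\mathbf{m}}
\newcommand{\mB}{\mathbf{m}_{\mathcal B}}
\newcommand{\ez}{\mathbf{e}_3}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sinc}{sinc}

\title{\LARGE\bf Pitot-Aided Attitude and Air Velocity Estimation in Time-Varying Wind with Global Convergence Guarantees Below Sharp Bias and Bandwidth Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of attitude and air velocity from an IMU, a magnetometer and one or more Pitot probes, when the wind varies in time and the gyro has an unknown constant bias. Bounds on the rotation rate, specific force, speed, gusts and bias are assumed known. Suppose that the product of the bias and speed bounds is less than half the component of gravity normal to the magnetic field. The proposed observer then recovers the attitude globally, without any excitation, with error $O(1/t+\sqrt\epsilon)$, where $\epsilon$ is the unknown noise level. Both orders are optimal in the worst case, and for a single probe the limit on the product cannot in general be raised. The air velocity is also recovered if the wind is band-limited, with a known bandwidth below a critical value set by the rotational motion. Above that value, arbitrarily small noise defeats every estimator. The critical value is positive exactly under the persistent excitation condition previously used for constant wind, and it is half the turn rate in a steady turn with one inclined probe. The observer combines a three-dimensional search with a bank of Riccati filters whose size grows with time.
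\end{abstract}

\section{INTRODUCTION}
A fixed-wing unmanned aerial vehicle (UAV) that loses GNSS must obtain its attitude and air velocity from an inertial measurement unit (IMU), a magnetometer and, usually, a single Pitot tube. Filters that read gravity from the accelerometer \cite{mahony} are disturbed by maneuvers. The Pitot tube helps to compensate for them, but it measures motion relative to the air, so it cannot directly tell a gust from an acceleration of the vehicle. A gyro bias adds a second difficulty, because it rotates the frame in which past measurements are compared.

When the full velocity is measured, almost global and global attitude observers are available \cite{hua,martin}, and the gyro bias can be estimated with the help of GNSS \cite{grip,berkane17}. Combining bias estimation with almost global convergence is listed as open for the aided navigation framework of \cite{tutorial}. Wind estimators typically rely on GNSS \cite{johansen,sun} or on an aerodynamic model \cite{cheng}. Without either, Oliveira et al.\ \cite{oliveira} proved local convergence of a Pitot-aided observer for tilt and air velocity. The closest work, and the strongest that we know for this set of sensors, is by Nyoba Tchonkeu, Berkane and Hamel \cite{source}; see \cite{baro} for a barometric counterpart. Their cascade of a Riccati observer and a filter on $\SO$ is almost globally asymptotically stable under three hypotheses: the probe directions are persistently exciting (PE), the wind is constant, and the IMU is unbiased. They leave wind and bias estimation to future work.

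The present paper weakens all three hypotheses, for flights within a known envelope. In Theorem~\ref{thm:main}, the attitude and the gyro bias are recovered for every motion and every bounded wind, provided the envelope satisfies one explicit inequality. The air velocity is recovered in every wind whose spectrum lies in a known band below a critical bandwidth $\nu^*$, and the PE condition of \cite{source} is equivalent to $\nu^*>0$. Convergence is global and robust to noise, and it is exponential in the setting of \cite{source}. Theorem~\ref{thm:limits} shows that the inequality, the bandwidth $\nu^*$ and the attitude rates cannot in general be improved. The price is a nonconvex search over the bias and a filter bank of growing size. An accelerometer bias is treated only as noise.

Several tools are borrowed. The Riccati design follows \cite{hamel,source}, and averaging the accelerometer in a gyro-stabilized frame is used in \cite{vqf}. Our wind states are chromatic derivatives in the sense of Ignjatovic \cite{ignjatovic}. The definition of $\nu^*$ adapts Beurling's method of weak limits in sampling theory \cite{beurling}. We localize with the window of Helms and Thomas \cite{helms} and combine filters by a variant of Lepskii's method \cite{lepski}. Exact tracking is known for periodic inputs \cite{chauvin} and for linearly drifting parameters \cite{yuan}, and fully observed band-limited signals are known to be predictable \cite{dokuchaev}. Here the wind has no parametric model and is seen only along moving directions, in a frame that is itself uncertain.

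\section{PRELIMINARY MATERIAL}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the Frobenius norm, and $\|f\|_\infty=\sup_{\RR}|f|$. The canonical basis of $\RR^3$ is $\mathbf e_1,\mathbf e_2,\ez$. We set $u^\times v=u\times v$ and $\sinc s=(\sin s)/s$. The letters $K$ and $c$ denote positive constants that may change from line to line, and $O(x)$ is a quantity of norm at most $Kx$. Physical units are fixed throughout.

For $\nu\ge0$, let $\cW_\nu$ be the space of bounded continuous functions $f:\RR\to\RR^3$ whose distributional Fourier transform is supported in $[-\nu,\nu]$. Thus $\cW_0$ consists of the constants. We use the following classical facts \cite{boas}.
\begin{itemize}
\item[(P1)] Each $f\in\cW_\nu$ extends to an entire function and satisfies Bernstein's inequality $\|\dot f\|_\infty\le\nu\|f\|_\infty$. Every bounded sequence in $\cW_\nu$ has a subsequence that converges locally uniformly to an element of $\cW_\nu$.
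\item[(P2)] Multiplication by $\sinc^k(\beta(s-s_0)/k)$, with $\beta>0$ and $k\ge1$ an integer, maps $\cW_\nu$ into $\cW_{\nu+\beta}$.
\item[(P3)] If $F=q^\top f$ with $q\in\RR^3$ and $f\in\cW_\nu$, then for nonreal $\zeta$,
\[
\log|F(\zeta)|\le|\operatorname{Im}\zeta|\Big(\nu+\frac1\pi\int_\RR\frac{\log|F(s)|}{|s-\zeta|^2}\,ds\Big).
\]
\end{itemize}

Given a finite list of closed balls, define its \emph{merge} $\mathcal M$ as follows. Start at the center of the last ball, and project successively onto each ball, from the last to the first. Projection onto a ball that contains a point $y$ does not increase the distance to $y$. This gives the following property.
\begin{itemize}
\item[(P4)] If $y$ belongs to a ball $\cD$ of the list and to all earlier balls, then $|\mathcal M-y|$ is at most the diameter of $\cD$. If $y$ belongs to all the balls, then $|\mathcal M-y|$ is at most the distance from $y$ to the last center.
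\end{itemize}

\section{PROBLEM DESCRIPTION}
Let $R\in\SO$ be the attitude, $v$ the inertial velocity, and $\om$ and $\ac$ the angular velocity and specific force in the body frame. For $t\ge0$,
\begin{equation}\label{eq:model}
\dot R=R\om^\times,\qquad \dot v=R\ac+g\ez .
\end{equation}
The wind met by the vehicle is $\bar v_w+w(t)$. Here $\bar v_w$ is an arbitrary unknown constant, and the \emph{gust} $w:\RR\to\RR^3$ is an unknown measurable function of amplitude $W:=\|w\|_\infty$. The tilt, the velocity relative to $\bar v_w$, and the air velocity are
\[
z=R^\top\ez,\qquad V=R^\top(v-\bar v_w),\qquad V_a=V-R^\top w .
\]
The unit columns of $B\in\RR^{3\times m}$ are the probe directions. The known unit vector $\mg$, not collinear with $\ez$, is the direction of the magnetic field. The measurements are
\begin{equation}\label{eq:meas}
\om_y=\om+b_\omega+n_\omega,\quad \ac_y=\ac+n_a,\quad \mB=R^\top\mg+n_m,\quad y_p=B^\top V_a+n_p .
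\end{equation}
The bias $b_\omega$ is constant. Each noise is measurable and bounded in norm by $\epsilon\in[0,1]$, which the observer does not know. A flight is \emph{admissible} if it stays in the known envelope
\begin{equation}\label{eq:env}
|\om|\le\bar\omega,\qquad|\ac|\le\bar a,\qquad|V|\le\bar V,\qquad W\le\bar W,\qquad|b_\omega|\le\bar b .
\end{equation}
We put $\bar V_a=\bar V+\bar W$. The design parameters are a bandwidth $\nu>0$ and a rate $\lambda\ge3\nu$. Together with $g$, $B$, $\mg$ and the bounds in \eqref{eq:env}, they form the \emph{known data}.

We need only one of the following two hypotheses.
\begin{itemize}
\item[(H1)] $2\bar b\,\bar V<g\,|\mg\times\ez|$.
\item[(H2)] Either $\bar b=0$, or $R(t)^\top\mg$ is not constant on $[0,\infty)$.
\end{itemize}
Hypothesis (H1) concerns the envelope alone, so it covers straight flight. With a magnetic dip of $60^\circ$ and $\bar V=30$~m/s, it allows $\bar b=0.08$~rad/s. Hypothesis (H2) allows any bias bound and requires no persistence.

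Let $\Pi=RB$. The PE condition of \cite{source} is that, for some $\bar\delta,\bar\mu>0$,
\begin{equation}\label{eq:PE}
\frac1{\bar\delta}\int_t^{t+\bar\delta}\Pi(s)\Pi(s)^\top ds\ge\bar\mu I_3\qquad\text{for all }t\ge0 .
\end{equation}
Theorem~1 of \cite{source} gives almost global asymptotic stability under \eqref{eq:PE} when $w=0$, $b_\omega=0$ and $\epsilon=0$. Our objective is to estimate $R$, $b_\omega$ and $V_a$ without these three equalities.

\section{PROPOSED OBSERVER DESIGN}
The observer is a cascade. It estimates first the gyro bias, then the air velocity and the tilt, and finally the attitude. Unless stated otherwise, constants depend only on the known data and on the motion $R(\cdot)$.

\subsection{Gyro Bias Estimation}
In a frame obtained by integrating the correctly compensated gyro, the magnetic field is constant and the mean specific force settles to a vector of norm $g$. We test these properties. For $|b|\le\bar b$, define
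\[
\dot\phi_b=\phi_b(\om_y-b)^\times,\quad\phi_b(0)=I_3,\qquad F_b(T)=\frac1T\int_0^T\phi_b\,\ac_y\,ds .
\]
For an integer $k\ge2$, let $\mathcal J_k(b)$ be the least $\rho\ge0$ such that
\begin{align}
|\phi_b(s)\mB(s)-\phi_b(s')\mB(s')|&\le\rho &&\text{for } s,s'\in[0,k],\ |s-s'|\le1,\label{eq:test1}\\
\big||F_b(T)|-g\big|+|F_b(2T)-F_b(T)|&\le5\bar V/T+\rho T&&\text{for }1\le T\le k/2 .\label{eq:test2}
\end{align}
Set $\hat b=0$ on $[0,2)$. On $[k,k+1)$, let $\hat b$ be any fixed vector with
\begin{equation}\label{eq:bhat}
|\hat b|\le\bar b,\qquad \mathcal J_k(\hat b)\le\min_{|b|\le\bar b}\mathcal J_k(b)+e^{-\lambda k}.
\end{equation}
Since $|\phi_b(s)-\phi_{b'}(s)|\le s|b-b'|$, the function $\mathcal J_k$ is Lipschitz, and a finite grid search achieves \eqref{eq:bhat}.

\begin{lemma}\label{lem:bias}
Consider an admissible flight. Under (H1), $|\hat b(t)-b_\omega|\le K((1+t)^{-2}+\epsilon)$, where $K$ depends only on the known data. Under (H2), $|\hat b(t)-b_\omega|\le K(e^{-\lambda t}+\epsilon)$.
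\end{lemma}

\begin{proof}
The error never exceeds $2\bar b$, so we may assume that $\bar b>0$ and that $k=\lfloor t\rfloor$ is large. The constants $K$ in this proof depend only on the known data.

For a candidate $b$, put $d=b-b_\omega$ and let $\dot E=-E(Rd)^\times$, $E(0)=I_3$. The angular velocity of $ER$ is $\om-d$, and that of $\phi_b$ is $\om-d+n_\omega$. Hence
\begin{equation}\label{eq:ZER}
\phi_b=ZER,\qquad Z\in\SO,\qquad Z(0)=R(0)^\top,\qquad|\dot Z|\le\epsilon .
\end{equation}
For $b=b_\omega$ we have $E=I_3$. Then $\phi_b\mB=Z\mg+O(\epsilon)$ and, for $T\ge1$,
\[
R(0)F_b(T)=(v(T)-v(0))/T-g\ez+O(\epsilon T).
\]
Thus $\mathcal J_k(b_\omega)\le K\epsilon$. From now on take $b=\hat b$, so that $\mathcal J_k(b)\le K\epsilon'$ with $\epsilon'=\epsilon+e^{-\lambda k}$. We may assume $|d|\ge\Lambda\epsilon'$ for a large constant $\Lambda\ge1$, since otherwise both claims hold.

\emph{Step 1: $Rd$ is almost parallel to $\mg$.} By \eqref{eq:test1} and \eqref{eq:ZER}, $E\mg$ varies by $O(\epsilon')$ on each unit interval in $[0,k]$. Its derivative $-E(Rd\times\mg)$ is Lipschitz with constant $K|d|$. Taylor's formula with step $(\epsilon'/|d|)^{1/2}\le1$ gives
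\begin{equation}\label{eq:par}
|Rd\times\mg|^2\le K\epsilon'|d|\le K|d|^2/\Lambda\qquad\text{on }[0,k].
\end{equation}
For large $\Lambda$, continuity shows that $R^\top\mg$ stays within $K\Lambda^{-1/2}$ of one and the same of the two points $\pm d/|d|$. If $R^\top\mg$ is not constant, this is impossible once $k$ and $\Lambda$ are large enough, depending on $R(\cdot)$. This proves the claim under (H2).

Now assume (H1), and fix $\Lambda$ in terms of the known data. By \eqref{eq:par}, there is a constant $\sigma=\pm|d|$ such that $\mg^\top Rd=\sigma+O(\epsilon')$ on $[0,k]$.

\emph{Step 2: $E$ is almost a uniform rotation.} Put $D(s)=E(s)\exp(\sigma s\,\mg^\times)$. Then $\dot D=D\chi^\times$ with $\chi=\exp(-\sigma s\,\mg^\times)(\sigma\mg-Rd)$, so $|\chi|\le K$ and $\mg^\top\chi=O(\epsilon')$. On a unit interval starting at $s_0$, let $\Delta=D(s_0)^\top D$. Since $D\mg=E\mg$, we have $\Delta\mg=\mg+O(\epsilon')$.

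Let $q\perp\mg$ be a unit vector. Then $\chi\times q$ is within $O(\epsilon')$ of a bounded multiple of $\mg$, and hence so is $\dot\Delta q=\Delta(\chi\times q)$. The component of $\Delta q$ normal to $\mg$ is therefore $q+O(\epsilon')$. Its other component is $\mg^\top\Delta q=(\mg-\Delta\mg)^\top\Delta q=O(\epsilon')$. So $\Delta=I_3+O(\epsilon')$. Summing over unit intervals gives $|D(s)-I_3|\le K\epsilon'(1+s)$, and \eqref{eq:ZER} yields
\begin{equation}\label{eq:F}
R(0)F_b(S)=\frac1S\int_0^S\exp(-\sigma s\,\mg^\times)(\dot v-g\ez)\,ds+O(\epsilon'S),\qquad1\le S\le k .
\end{equation}

\emph{Step 3: the rotation is slow.} Let $T=\min\{k/2,\epsilon'^{-1/2}\}$, so that $\epsilon'T\le1/T$. It suffices to prove $|\sigma|\le K/T^2$, and we may assume that $T$ is large. Identify $\mg^\perp$ with $\mathbb C$ so that $\mg^\times$ acts as $i$. Let $G$ be the projection of $g\ez$ on this plane, so $|G|=g|\mg\times\ez|$. Put $\Psi(x)=(1-e^{-ix})/(ix)$, for which $|\Psi(x)|=|\sinc(x/2)|$.

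Take $S\in\{T,2T\}$ and integrate the term $\dot v$ in \eqref{eq:F} by parts, using $|v-\bar v_w|\le\bar V$. The component of \eqref{eq:F} along $\mg$ is $-g\mg^\top\ez+O(1/T)$. The normal component is $-G\Psi(\sigma S)$, up to an error of at most $|\sigma|\bar V+K/T$. By \eqref{eq:test2}, $|F_b(T)|=g+O(1/T)$. Hence the normal component for $S=T$ has modulus at least $|G|-K/T$, and
\begin{equation}\label{eq:boot}
|G|\,\big(1-|\Psi(\sigma T)|\big)\le|\sigma|\bar V+K/T .
\end{equation}
By (H1), $|\sigma|\bar V\le2\bar b\bar V<|G|$. Since $|\Psi(x)|\le2/|x|$, inequality \eqref{eq:boot} gives $|\sigma|T\le K$. Its right side is then $O(1/T)$, which forces $|\sigma|T\le1$. Finally, for $|x|\le1$,
\[
|\Psi(2x)-\Psi(x)|=\tfrac12|x|\sinc^2(x/2)\ge|x|/3 .
\]
The second term in \eqref{eq:test2} therefore gives $|\sigma|T\le K/T$.
\end{proof}

The later stages use the corrected rate $\hat\om=\om_y-\hat b$ and the frame defined by $\dot\phi=\phi\hat\om^\times$, $\phi(0)=I_3$. For fixed $t$, we write $\tau=t-s$ and $\psi(s)=R(t)\phi(t)^\top\phi(s)$. Differentiating $\psi R^\top$ gives, for $0\le s\le t$,
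\begin{equation}\label{eq:psi}
|\psi(s)-R(s)|\le\int_s^t|\hat\om-\om|\le\frac2\lambda\,\epsilon_t\,e^{\lambda\tau/2},\qquad
\epsilon_t:=\epsilon+\sup_{0\le s'\le t}e^{-\lambda(t-s')/2}|\hat b(s')-b_\omega| .
\end{equation}
By Lemma~\ref{lem:bias}, for $t\ge1$,
\begin{equation}\label{eq:epst}
\epsilon_t\le K(t^{-2}+\epsilon)\ \text{ under (H1)},\qquad\epsilon_t\le K(e^{-\lambda t/2}+\epsilon)\ \text{ under (H2)}.
\end{equation}

\subsection{Excitation and Critical Bandwidth}
A \emph{limit motion} is a locally uniform limit $\Pi_\infty:\RR\to\RR^{3\times m}$ of translates $\Pi(t_j+\cdot)$ with $t_j\to\infty$. Since $\Pi$ is bounded and Lipschitz, every such sequence of translates has a convergent subsequence. The \emph{critical bandwidth} is
\begin{equation}\label{eq:nustar}
\nu^*:=\inf\big\{\nu'\ge0:\ \Pi_\infty^\top f\equiv0\text{ for some limit motion }\Pi_\infty\text{ and some }f\in\cW_{\nu'}\setminus\{0\}\big\},
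\end{equation}
with $\inf\emptyset=\infty$. It is computed for several flights in Section~\ref{sec:limits}.

\begin{lemma}\label{lem:PE}
Condition \eqref{eq:PE} holds if and only if $\nu^*>0$. In that case $\nu^*\ge\sqrt{12\bar\mu}/(|B|\bar\delta)$, and there are $\delta_0,c>0$ such that
\begin{equation}\label{eq:affine}
\int_{t-\delta_0}^t|\Pi(s)^\top(q_0+\tau q_1)|^2ds\ge c\,(|q_0|^2+|q_1|^2)\qquad\text{for all }t\ge\delta_0,\ q_0,q_1\in\RR^3 .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{eq:PE} passes to limit motions. If $\Pi_\infty^\top f\equiv0$ with $f\in\cW_{\nu'}$, then (P1) gives, for every $t$,
\[
\bar\mu|f(t)|^2\le\frac1{\bar\delta}\int_{t-\bar\delta/2}^{t+\bar\delta/2}|\Pi_\infty(s)^\top(f(t)-f(s))|^2ds\le\frac{(|B|\nu'\bar\delta)^2}{12}\|f\|_\infty^2 .
\]
Taking the supremum over $t$ proves the lower bound on $\nu^*$. If \eqref{eq:PE} fails, there are $t_j\ge j$ and unit vectors $q_j$ with $\int_{t_j-j}^{t_j+j}|\Pi^\top q_j|^2\le1/j$. Some limit motion then annihilates a nonzero constant, so $\nu^*=0$.

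Inequality \eqref{eq:affine} is the uniform observability property of \cite[Lemma~1]{source}; we include a proof. If it failed for every pair $(\delta_0,c)=(j,1/j)$, some limit motion and some $(q_0,q_1)\ne0$ would satisfy $\Pi_\infty(s)^\top(q_0-sq_1)=0$ for $s\le0$. Then $\Pi_\infty(s)^\top q_1\to0$ as $s\to-\infty$. By \eqref{eq:PE}, $q_1=0$, and then also $q_0=0$, a contradiction.
\end{proof}

The next lemma takes the place of uniform observability when the wind varies. It controls the present value of a band-limited function by past Pitot readings.

\begin{lemma}\label{lem:end}
Let $0<\nu'<\nu^*$. There are $K,\kappa>0$ such that, for all $f\in\cW_{\nu'}$ and $0<T\le t$,
\begin{equation}\label{eq:end}
|f(t)|\le Ke^{-\kappa T}\big(\|f\|_\infty+e^{\lambda T}\|\Pi^\top f\|_{L^2(t-T,t)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\beta>0$ with $\nu'+\beta<\nu^*$.

\emph{Step 1: a two-sided estimate.} There is $\delta>0$ such that
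\begin{equation}\label{eq:half}
|h(s)|\le\tfrac12\|h\|_\infty+\delta\,\|\Pi^\top h\|_{L^2(s-\delta,s+\delta)}\qquad\text{for all }s\ge\delta,\ h\in\cW_{\nu'+\beta}.
\end{equation}
Otherwise there are $s_j\ge j$ and $h_j$ with $\|h_j\|_\infty=1$, $|h_j(s_j)|>1/2$ and $\|\Pi^\top h_j\|_{L^2(s_j-j,s_j+j)}\le1/j$. Translate by $s_j$ and use (P1). We obtain a nonzero element of $\cW_{\nu'+\beta}$ annihilated by a limit motion, contrary to \eqref{eq:nustar}.

\emph{Step 2: decay into the past.} Scale $f$ so that the bracket in \eqref{eq:end} equals one. Let $0\le\tau\le T/2$, $s_0=t-\tau$ and $k=\lfloor\beta(\tau-\delta)/e\rfloor$. If $k\ge1$, put
\[
h(s)=f(s)\sinc^k(\beta(s-s_0)/k)\in\cW_{\nu'+\beta}.
\]
For $|s-s_0|\ge\tau-\delta$ we have $|h(s)|\le e^{-k}$. For all other $s$, the interval $[s-\delta,s+\delta]$ lies in $[t-T,t]$, so \eqref{eq:half} gives $|h(s)|\le\frac12\|h\|_\infty+\delta e^{-\lambda T}$. Hence $|f(s_0)|\le\|h\|_\infty\le\max\{e^{-k},2\delta e^{-\lambda T}\}$. If $k<1$, then $\tau$ is bounded and we use $|f|\le1$. In both cases, with $c_1=\min\{\beta/e,\lambda\}$ and some $K_1\ge1$,
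\[
|f(t-\tau)|\le K_1e^{-c_1\tau},\qquad0\le\tau\le T/2 .
\]

\emph{Step 3: return to the present.} Let $F(\zeta)=q^\top f(t+\zeta)/K_1$ for a unit vector $q$. Then $\log|F|\le0$ on $\RR$, and $\log|F(-\tau)|\le-c_1\tau$ for $0\le\tau\le T/2$. On the circle $|\zeta|=\rho T/2$, property (P3) gives
\[
\log|F(\zeta)|\le|\operatorname{Im}\zeta|\Big(\nu'-\frac{c_1}\pi\int_0^{T/2}\frac{\tau\,d\tau}{(\tau+\rho T/2)^2}\Big)\le|\operatorname{Im}\zeta|\Big(\nu'-\frac{c_1}\pi\big(\log\tfrac1\rho-1\big)\Big).
\]
Choose $\rho>0$, independently of $T$, so that the last bracket equals $-1$. Since $\log|F|$ is subharmonic, averaging over the circle gives $\log|F(0)|\le-\rho T/\pi$. This is \eqref{eq:end} with $\kappa=\rho/\pi$.
\end{proof}

\subsection{Air Velocity and Tilt Estimation}
For $w\in\cW_\nu$, define $w_{-1}=0$, $w_0=w$ and $w_{j+1}=w_{j-1}+2\dot w_j/\nu$, so that
\begin{equation}\label{eq:chain}
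\dot w_j=\tfrac\nu2(w_{j+1}-w_{j-1}),\qquad j\ge0 .
\end{equation}
We truncate this chain at an order $N\ge1$ and put $\eta=e^{-N}$. Let $J\in\RR^{N\times N}$ have entries $1/2$ on the superdiagonal, $-1/2$ on the subdiagonal, and zero elsewhere. It is skew-symmetric and $|J|\le1$. For fixed $t$, let $w^\circ=(w^\circ_0,\dots,w^\circ_{N-1})$ solve $\dot w^\circ=\nu(J\otimes I_3)w^\circ$ with $w_j^\circ(t)=w_j(t)$.

\begin{lemma}\label{lem:chain}
With an absolute constant $K$, we have $\|w_j\|_\infty\le K(j+1)^3W$ and
\[
|w(s)-w_0^\circ(s)|\le K\eta N^3W\,e^{e\nu\tau}\qquad\text{for }s\le t .
\]
\end{lemma}

\begin{proof}
The map $w\mapsto w_j$ has Fourier multiplier $i^jU_j(\cdot/\nu)$, where $U_j$ is the Chebyshev polynomial of the second kind. Put $k=j+1$. The formula $U_j(\cosh\theta)=\sum_{l=0}^je^{(j-2l)\theta}$ shows that $|U_j(x)|\le e^{\sqrt2}k$ for $|x|\le1+k^{-2}$. By Markov's inequality, $|U_j'|\le e^{\sqrt2}k^3$ on that interval.

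Multiply $U_j$ by a smooth cutoff that is supported in this interval, equals one near $[-1,1]$, and has slope at most $2k^2$. The product has $H^1$ norm $O(k^3)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, its inverse Fourier transform has $L^1$ norm $O(k^3)$. So $w_j$ is the convolution of $w$ with a kernel of $L^1$ norm $O(k^3)$, which proves the first bound.

The $(1,N)$ entry of $\exp(\theta J)$ has vanishing derivatives of orders less than $N-1$ at $\theta=0$, and its derivative of order $N-1$ is bounded by one. Its modulus is thus at most $|\theta|^{N-1}/(N-1)!$. The truncation omits only the input $\nu w_N/2$ in the last equation. Variation of constants gives
\[
|w(s)-w_0^\circ(s)|\le\tfrac12\|w_N\|_\infty(\nu\tau)^N/N!\le\tfrac12\|w_N\|_\infty\,e^{-N}e^{e\nu\tau},
\]
which is the second bound.
\end{proof}

Consider the state $x=(V,z,\xi)\in\RR^{6+3N}$, where $\xi=(R^\top w_0,\dots,R^\top w_{N-1})$. Define
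\[
Lx=V-\xi_0=V_a,\qquad Hx=\xi,\qquad C=B^\top L,\qquad B_u=\begin{bmatrix}I_3&0\end{bmatrix}^\top,
\]
\[
A(t)=\bar A\otimes I_3-I_{N+2}\otimes\hat\om^\times,\qquad\bar A=\operatorname{diag}\Big(\begin{bmatrix}0&g\\0&0\end{bmatrix},\ \nu J\Big).
\]
The Riccati filter of order $N$, started at a time $t_0\ge0$ with $P(t_0)=\eta^{-2}I$, is
\begin{equation}\label{eq:ric}
\begin{aligned}
\dot{\hat x}&=A\hat x+B_u\ac_y+P\big(C^\top(y_p-C\hat x)-\eta^2H^\top H\hat x\big),\\
\dot P&=AP+PA^\top+2\lambda P-P\big(C^\top C+\eta^2H^\top H\big)P .
\end{aligned}
\end{equation}
The terms in $H$ represent a weakly weighted pseudo-measurement $\xi=0$. The transition matrix of $A$ is $\Phi(s,t)=e^{-\bar A\tau}\otimes\psi(s)^\top R(t)$. The inverse $M=P^{-1}$ obeys
\[
\dot M=-MA-A^\top M-2\lambda M+C^\top C+\eta^2H^\top H .
\]
Hence, for every vector $p$,
\begin{equation}\label{eq:M}
|p|_M^2:=p^\top M(t)p=\eta^2e^{-2\lambda(t-t_0)}|\Phi(t_0,t)p|^2+\int_{t_0}^te^{-2\lambda\tau}\big(|C\Phi(s,t)p|^2+\eta^2|Hp|^2\big)ds .
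\end{equation}
In particular $M(t)>0$, so \eqref{eq:ric} is well defined for all $t\ge t_0$, whatever the motion and the wind.

\begin{lemma}\label{lem:ric}
Consider an admissible flight with $w\in\cW_\nu$, and let $\tilde x=\hat x-x$.
\begin{itemize}
\item[(i)] For $t\ge t_0$, with $K$ depending only on the known data,
\begin{equation}\label{eq:upper}
|\tilde x(t)|_M\le K\big(\eta N^4W+\epsilon_t+\eta e^{-\lambda(t-t_0)}|\tilde x(t_0)|\big).
\end{equation}
\item[(ii)] Assume \eqref{eq:PE}. There are $N_0$ and $K$ such that $|P(t)|^{1/2}\le K/\eta$ whenever $N\ge N_0$, $t-t_0\ge N/\lambda$ and $\epsilon_t\le\eta$.
\item[(iii)] If $\nu<\nu^*$, there are $K,\gamma>0$ such that $|LP(t)L^\top|^{1/2}\le K\eta^{2\gamma-1}$ under the conditions of (ii).
\end{itemize}
None of the constants depends on $N$, $t_0$ or $t$.
\end{lemma}

\begin{proof}
(i) Fix $t$. Let $x^\circ=(V^\circ,z^\circ,\xi^\circ)$ solve $\dot x^\circ=Ax^\circ+B_u\ac_y$ with $x^\circ(t)=x(t)$. Explicitly,
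\[
\psi z^\circ=\ez,\qquad\psi\xi_j^\circ=w_j^\circ,\qquad\psi(s)V^\circ(s)=R(t)V(t)-\int_s^t(\psi\ac_y+g\ez).
\]
By \eqref{eq:model} and \eqref{eq:psi}, $|V^\circ-V|+|z^\circ-z|\le K\epsilon_te^{\lambda\tau/2}$. Lemma~\ref{lem:chain} gives $|\xi|\le KN^4W$, and the same bound holds for $\xi^\circ$, whose norm is constant. By that lemma and \eqref{eq:psi}, the residual $r=y_p-Cx^\circ$ satisfies
\[
|r(s)|\le K\big(\eta N^3We^{e\nu\tau}+\epsilon_te^{\lambda\tau/2}\big).
\]
For $d=\hat x-x^\circ$, equations \eqref{eq:ric} give
\[
\frac{d}{ds}\big(d^\top Md\big)+2\lambda\,d^\top Md=-|Cd|^2+2r^\top Cd-\eta^2|Hd|^2-2\eta^2(Hd)^\top\xi^\circ\le|r|^2+\eta^2|\xi^\circ|^2 .
\]
Multiply by $e^{-2\lambda\tau}$ and integrate over $[t_0,t]$. The integrals are bounded independently of $t$, because $\lambda\ge3\nu>e\nu$. Now \eqref{eq:upper} follows from $d(t)=\tilde x(t)$ and
\[
|d(t_0)|\le|\tilde x(t_0)|+KN^4W+K\epsilon_te^{\lambda(t-t_0)/2}.
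\]

(ii) For $p=(p_V,p_z,Hp)$, put
\[
u(s)=\psi(s)L\Phi(s,t)p=R(t)(p_V-g\tau p_z)-h(s).
\]
Here $h$ is the first block of $(e^{-\nu J\tau}\otimes R(t))Hp$. So $h\in\cW_\nu$ and $\|h\|_\infty\le|Hp|$, and the right side defines $u$ on all of $\RR$. Let
\[
D=\Big(\int_{t_0}^te^{-2\lambda\tau}|\Pi^\top u|^2ds\Big)^{1/2}.
\]
Since $C\Phi(s,t)p=B^\top\psi^\top u$ and $|u|\le K(1+\tau)|p|$, equations \eqref{eq:psi} and \eqref{eq:M} give
\[
D\le|p|_M+K\eta|p|,\qquad|Hp|\le K|p|_M/\eta .
\]
If $N_0\ge\lambda\delta_0$, inequality \eqref{eq:affine} applied to $u+h$ gives
\[
|p|\le K(D+|Hp|)\le K|p|_M/\eta+K\eta|p| .
\]
For $N_0$ large, the last term can be absorbed on the left. Thus
\begin{equation}\label{eq:lower}
|p|\le K|p|_M/\eta,\qquad D\le K|p|_M .
\end{equation}
The first inequality is (ii).

(iii) Choose $\beta>0$ with $\nu+\beta<\nu^*$, and let $f(s)=u(s)\sinc(\beta\tau)$. Then $f\in\cW_{\nu+\beta}$, $\|f\|_\infty\le K|p|$ and $|f(t)|=|Lp|$. For $T=N/(2\lambda)$ we have $\|\Pi^\top f\|_{L^2(t-T,t)}\le e^{\lambda T}D$ and $e^{2\lambda T}=1/\eta$. Lemma~\ref{lem:end} and \eqref{eq:lower} yield
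\[
|Lp|\le Ke^{-\kappa T}\big(|p|+D/\eta\big)\le K\eta^{\kappa/(2\lambda)-1}|p|_M .
\]
Since $\sup_{p\ne0}|Lp|/|p|_M=|LPL^\top|^{1/2}$, this is (iii) with $\gamma=\kappa/(4\lambda)$.
\end{proof}

By (i) and (iii), the filter of order $N$ reduces the effect of the gust on the air velocity estimate to $O(N^4e^{-2\gamma N}W)$, while the bound on its noise gain may grow exponentially with $N$. The best order depends on the unknown noise level, so we merge several filters.

Start the filter of order $N$ at $t_0=2N/\lambda$ from $\hat x=0$, and call its state $(\hat x_N,P_N)$. Then $|\tilde x(t_0)|\le KN^4$. By \eqref{eq:upper}, there is a constant $K_V$, determined by the known data, such that for $w\in\cW_\nu$,
\begin{equation}\label{eq:KV}
|\tilde x_N(t)|_M\le K_VN^4e^{-N}\qquad\text{whenever }\epsilon_t\le e^{-N}.
\end{equation}
Let $\cD_0$ be the ball of radius $\bar V_a$ about the origin. For $N\ge1$, let $\cD_N$ be the ball of radius $K_VN^4e^{-N}|LP_NL^\top|^{1/2}$ about $L\hat x_N$. The air velocity estimate is
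\begin{equation}\label{eq:Vhat}
\hat V_a(t)=\mathcal M(\cD_0,\dots,\cD_n),\qquad n=\lfloor\lambda t/4\rfloor .
\end{equation}
It always satisfies $|\hat V_a|\le\bar V_a$.

For the tilt, we compare the change in air velocity with the integrated specific force. For integers $1\le T\le\ell:=\lfloor t/2\rfloor$, let
\[
z_T=\frac{\phi(t)^\top}{gT}\Big(\phi(t)\hat V_a(t)-\phi(t-T)\hat V_a(t-T)-\int_{t-T}^t\phi\,\ac_y\,ds\Big).
\]
Let $\mathcal Z_T$ be the ball of radius $(7\bar V_a+\bar a+1)/(gT)$ about $z_T$. We set $\hat z=0$ for $t<2$, and otherwise
\begin{equation}\label{eq:zhat}
\hat z(t)=\mathcal M(\mathcal Z_1,\dots,\mathcal Z_\ell).
\end{equation}

\subsection{Full Attitude Estimation on $\SO$}
We reconstruct the attitude from two directions in the classical way \cite{shuster,martin}:
\begin{equation}\label{eq:Rhat}
Y=\begin{bmatrix}\ez&\mg&\ez\times\mg\end{bmatrix}^{-\top}\begin{bmatrix}\hat z&\mB&\hat z\times\mB\end{bmatrix}^\top,\qquad\hat R\in\arg\min_{Q\in\SO}\|Q-Y\| .
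\end{equation}
If $\hat z=z$ and $n_m=0$, then $Y=R$. Hence
\begin{equation}\label{eq:Rerr}
\|\hat R-R\|\le2\|Y-R\|\le K(|\hat z-z|+\epsilon).
\end{equation}

\begin{theorem}\label{thm:main}
Consider an admissible flight that satisfies (H1) or (H2), with any initial attitude, and the observer \eqref{eq:bhat}, \eqref{eq:Vhat}, \eqref{eq:zhat}, \eqref{eq:Rhat}. The following bounds hold for all $t\ge1$.
\begin{itemize}
\item[(i)] With no further assumption on the motion or the gust,
\[
|\hat b-b_\omega|\le K(t^{-2}+\epsilon),\qquad\|\hat R-R\|\le K(t^{-1}+\sqrt\epsilon).
\]
Under (H1), this $K$ depends only on the known data.
\item[(ii)] If $w\in\cW_\nu$ and $\nu<\nu^*$, then for some $\gamma>0$,
\[
|\hat V_a-V_a|\le K(t^{-2}+\epsilon)^\gamma .
\]
Under (H2), $t^{-2}$ can be replaced by $e^{-\lambda t/4}$.
\item[(iii)] Assume (H2) and $\epsilon=0$. If the hypotheses of (ii) hold, or if $w=0$ and \eqref{eq:PE} holds, then
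\[
|\hat V_a-V_a|\le Ke^{-ct},\qquad\|\hat R-R\|\le K(W/t+e^{-ct}).
\]
\end{itemize}
All constants depend only on the known data and on $R(\cdot)$.
\end{theorem}

\begin{proof}
(i) The bias bound is Lemma~\ref{lem:bias}. Put $\tilde V_a=\hat V_a-V_a$ and
\[
\epsilon''=\epsilon+\sup_{[t/2,t]}|\hat b-b_\omega|\le K(t^{-2}+\epsilon).
\]
Integrating \eqref{eq:model} gives $gT\ez=[RV_a+w]_{t-T}^t-\int_{t-T}^tR\ac$. Compare this with $gTR(t)z_T$, using $|\psi-R|\le\epsilon''\tau$ from \eqref{eq:psi}. For $1\le T\le\ell$ we obtain
\begin{equation}\label{eq:zerr}
gT|z_T-z|\le|\tilde V_a(t)|+|\tilde V_a(t-T)|+2W+(\bar V_a+\bar a+1)\epsilon''T^2 .
\end{equation}
Since $|\tilde V_a|\le2\bar V_a$ and $W\le\bar V_a$, we have $z\in\mathcal Z_T$ whenever $\epsilon''T^2\le1$. Let $j=\min\{\ell,\lfloor\epsilon''^{-1/2}\rfloor\}$. If $j\ge1$, then (P4) gives
\[
|\hat z-z|\le K/j\le K(t^{-1}+\sqrt\epsilon),
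\]
and \eqref{eq:Rerr} applies. If $j=0$, then $t^{-1}+\sqrt\epsilon\ge c$, and the claim holds because $\SO$ is bounded.

(ii) Let $j=\min\{n,\lfloor\log(1/\epsilon_t)\rfloor\}$. Each filter of order $N\le n$ has run for a time of at least $t/2\ge N/\lambda$. By \eqref{eq:KV} and the inequality $|L\tilde x|\le|LPL^\top|^{1/2}|\tilde x|_M$, we have $V_a\in\cD_N$ for $0\le N\le j$. If $j\ge N_0$, then (P4) and Lemma~\ref{lem:ric}(iii) give
\[
|\tilde V_a|\le Kj^4e^{-2\gamma j}\le Ke^{-\gamma j}.
\]
If $j<N_0$, then $|\tilde V_a|\le2\bar V_a\le Ke^{-\gamma j}$ as well. Thus $|\tilde V_a|\le K(e^{-\lambda t/4}+\epsilon_t)^\gamma$, and \eqref{eq:epst} completes the proof of (ii).

(iii) It suffices to consider large $t$. Under the hypotheses of (ii), the first bound is already proved. Suppose instead that $w=0$ and \eqref{eq:PE} holds. Since $\epsilon_t\le Ke^{-\lambda t/2}\le e^{-n}$, all the balls $\cD_0,\dots,\cD_n$ contain $V_a$. By (P4) and parts (i) and (ii) of Lemma~\ref{lem:ric},
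\[
|\tilde V_a|\le|L\tilde x_n|\le Ke^n\big(\epsilon_t+e^{-n}e^{-\lambda t/2}\big)\le Ke^{-\lambda t/4}.
\]
In both cases $\epsilon''\le Ke^{-\lambda t/2}$, so all the balls $\mathcal Z_T$ contain $z$. By (P4), $|\hat z-z|\le|z_\ell-z|$. The second bound now follows from \eqref{eq:zerr} with $T=\ell$ and from \eqref{eq:Rerr}.
\end{proof}

Exact band limitation is not essential in (ii). If $w$ is uniformly close to an element of $\cW_\nu$ of amplitude at most $\bar W$, the difference can be counted as Pitot noise, and it changes $V_a$ only by its own size.

In the setting of \cite{source}, where $\bar b=W=\epsilon=0$ and \eqref{eq:PE} holds, part (iii) gives global exponential convergence. The bank and the bounds on speed and force are not needed there. The residual $r$ in Lemma~\ref{lem:ric} vanishes, so a single filter of order $N_0$ recovers $V_a$ and $z$ exponentially from any initial estimate.

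The estimate \eqref{eq:Rhat} may jump. If a continuous estimate is preferred, one can use the attitude filter of \cite{source},
\begin{equation}\label{eq:smooth}
\dot{\hat R}_c=\hat R_c\hat\om^\times-\sigma_R^\times\hat R_c,\qquad\sigma_R=k_z\,\ez\times\hat R_c\hat z+k_m\,(\bar\pi_{\ez}\mg)\times(\hat R_c\bar\pi_{\hat z}\mB),
\end{equation}
where $\bar\pi_u=|u|^2I_3-uu^\top$ and $k_z,k_m>0$.

\begin{corollary}
For an admissible flight with $\epsilon=0$ that satisfies (H1) or (H2), we have $\hat R_cR^\top\to I_3$ for almost every $\hat R_c(0)\in\SO$.
\end{corollary}

\begin{proof}
Let $\tilde R=\hat R_cR^\top$, $r_1=\ez$, $r_2=\bar\pi_{\ez}\mg$ and $(k_1,k_2)=(k_z,k_m)$. Then
\[
\dot{\tilde R}=\tilde R\,d^\times-\Big(\sum_ik_i\,r_i\times\tilde Rs_i\Big)^\times\tilde R .
\]
Here $d=R(b_\omega-\hat b)$, $s_1=R\hat z$ and $s_2=R\bar\pi_{\hat z}\mB$ do not depend on $\tilde R$. By Lemma~\ref{lem:bias} and the proof of Theorem~\ref{thm:main}(i), $d\to0$ and $s_i\to r_i$.

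Let $q$ be a unit quaternion for $\tilde R$. The first term above is linear in $q$. The second is the gradient of $\sum_ik_ir_i^\top\tilde Rs_i$, which is a quadratic form $q^\top\Gamma(t)q$ \cite{shuster}, and it contributes $\frac12(\Gamma q-(q^\top\Gamma q)q)$ to $\dot q$. Therefore $q=p/|p|$, where $p$ solves a linear equation $\dot p=(\frac12\Gamma_\infty+o(1))p$. Since $r_1$ and $r_2$ are independent, $I_3$ is the only maximizer of $\sum_ik_ir_i^\top\tilde Rr_i$. After subtracting a multiple of $I_4$, we may thus assume $\frac12\Gamma_\infty=\operatorname{diag}(0,-S)$ with $S\ge cI_3$.

Write $p=(p_0,p_\perp)$ and $\varrho=|p_\perp|/|p_0|$. Then $\dot\varrho\le-c\varrho+o(1)(1+\varrho)^2$. Any solution with $\varrho\le1$ at a sufficiently late time has $\varrho\to0$, hence $\tilde R\to I_3$ and $t^{-1}\log|p|\to0$. Such solutions exist. Every other solution eventually has $|p_\perp|\ge|p_0|$ and so decays exponentially. The exponentially decaying solutions therefore form a proper subspace, which corresponds to a null set of initial attitudes.
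\end{proof}

\section{FLIGHT EXAMPLES AND PERFORMANCE LIMITS}\label{sec:limits}
We first compute $\nu^*$ for three periodic motions. Their limit motions are simply their translates. A \emph{steady turn} is a motion $R(t)=\exp(rt\,\ez^\times)R_0$ with $r>0$. For $f\in\cW_{\nu'}$, write $F=f_1+if_2$.

\emph{One probe in a steady turn: $\nu^*=r/2$.} Let the probe have elevation $\theta$, with $0<|\theta|<\pi/2$. After a time shift, $\Pi^\top f=0$ reads
\[
Fe^{-irt}+\bar Fe^{irt}=2f_3\tan\theta .
\]
If $\nu'<r/2$, the three terms have disjoint spectra, so $f=0$. For $\nu'=r/2$, a solution is $F=e^{irt/2}$, $f_3=\cot\theta\cos(rt/2)$.

\emph{Two outputs in a steady turn: $\nu^*=r$.} Let $B=[\mathbf e_1\ \mathbf e_2]$, as with the zero-sideslip pseudo-measurement of \cite{source}, and suppose that $R_0\ez$ is not vertical. Then $\Pi^\top f=0$ means that $f$ is parallel to $R\ez$. After a time shift, this implies $Fe^{-irt}=\bar Fe^{irt}$. If $\nu'<r$, the two spectra are disjoint, so $F=0$ and hence $f=0$. For $\nu'=r$, a solution is $f=R\ez$. The second output thus doubles the tolerated bandwidth.

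\emph{A circuit with straight legs: $\nu^*=\infty$.} Suppose that a periodic motion contains intervals of constant attitude on which the probe directions together span $\RR^3$. An example is a triangular circuit flown with one probe at a fixed elevation $0<|\theta|<\pi/2$. If $\Pi^\top f=0$, then three independent components of $f$ each vanish on an interval. By analyticity, $f=0$. For such a circuit, Theorem~\ref{thm:main}(ii) applies with any finite $\nu$, although its constants depend on $\nu$.

We now turn to lower bounds. An \emph{estimator} is any causal map from the measurements \eqref{eq:meas} to estimates. The bounds refer to the kinematic model \eqref{eq:model}--\eqref{eq:env}, which includes no aerodynamic relation between the wind and the motion.

\begin{theorem}\label{thm:limits}
Let $\bar W>0$.
\begin{itemize}
\item[(i)] Suppose that $m=1$, $\bar a\ge2g$, $\bar\omega\ge\bar b$, and that (H1) fails. Then two admissible flights, without gust or noise, have the same measurements and attitudes related by $R'=\exp(2\bar bt\,\mg^\times)R$. No attitude estimator converges on both.
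\item[(ii)] Suppose that some admissible flight satisfies the first three bounds in \eqref{eq:env} with a positive margin. There is $c>0$ such that, for all large $t$ and small $\epsilon$, every estimator has $\|\hat R(t)-R(t)\|\ge c(t^{-1}+\sqrt\epsilon)$ on some admissible flight.
\item[(iii)] Fix an admissible motion $(R,v)$, and let $\nu>\nu^*$ and $\epsilon>0$. For every estimator, even one that knows $R$ and $v$, there are an admissible gust $w\in\cW_\nu$ and a Pitot noise for which $\limsup_{t\to\infty}|\hat V_a-V_a|\ge\bar W/2$.
\item[(iv)] Fix an admissible steady turn, and let $\operatorname{rank}B\le2$ and $\nu>0$. There are $c>0$ and $\gamma_0<1$ such that, for all $t$ and all small $\epsilon$, every estimator has $|\hat V_a(t)-V_a(t)|\ge c\epsilon^{\gamma_0}$ for some admissible gust $w\in\cW_\nu$ and some Pitot noise.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Identify $\mg^\perp$ with $\mathbb C$ and define $G$ as in Lemma~\ref{lem:bias}. Let $\sigma=2\bar b$ and $\bar v_w=0$, and choose $R_0$ with $R_0B=\mg$. Take
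\[
\begin{aligned}
R&=\exp(-\bar bt\,\mg^\times)R_0,& b_\omega&=\bar bB,& v&=Ge^{-i\sigma t}/(i\sigma),\\
R'&=\exp(\bar bt\,\mg^\times)R_0,& b_\omega'&=-\bar bB,& v'&=-Ge^{i\sigma t}/(i\sigma).
\end{aligned}
\]
Both speeds equal $|G|/\sigma\le\bar V$, and both specific forces have norm at most $2g$. In both flights the gyro and the probe read zero, and the magnetometer reads $B$. The accelerometers agree because $\dot v'-G=e^{i\sigma t}(\dot v-G)$.

(ii) Start from the given flight, with no gust and no noise. For Lipschitz functions $\theta$ and $w'$, put $Q=\exp(\theta\mg^\times)$. Define a second flight with gust $w'$ by $R'=QR$ and $v'-\bar v_w=Q(v-\bar v_w)+w'$. The air velocity and the body-frame magnetic field are unchanged, while
\[
\om'-\om=\dot\theta R^\top\mg,\qquad R'(\ac'-\ac)=\dot Q(v-\bar v_w)+g(Q-I_3)\ez+\dot w' .
\]
Fix $W_0>0$ smaller than $\bar W$ and than the speed margin. We make two choices, each with $|w'|\le W_0$.

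First take $\theta\equiv W_0/(gt)$ and $w'(s)=-g\min\{|s|,t\}(Q-I_3)\ez$. For large $t$ the second flight is admissible, and the measurements agree on $[0,t]$.

Next take $\theta(s)=\vartheta\cos(\beta(s-t))$ and $w'(s)=-W_0\sin(\beta(s-t))\,\mg\times\ez$, where $\beta=g\vartheta/W_0$. Then $\dot w'=-g\theta\,\mg\times\ez$, so $\om'-\om$ and $\ac'-\ac$ are $O(\vartheta^2)$. For $\vartheta=c\sqrt\epsilon$, noise of size $\epsilon$ makes the measurements agree, and the flight is admissible for small $\epsilon$.

In each case the estimator errs by at least $\|Q(t)-I_3\|/2$ on one of the two flights. This gives the lower bounds $c/t$ and $c\sqrt\epsilon$.

For (iii) and (iv), note that the gusts $\pm w$ with Pitot noises $\pm\Pi^\top w$ produce the same measurements, while the air velocities differ by $2|w|$. It is therefore enough to find an admissible $w$ that is large at the relevant times and has $|\Pi^\top w|\le\epsilon$ up to those times.

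(iii) By \eqref{eq:nustar}, there are $\nu'<\nu$, a limit motion $\Pi_\infty=\lim\Pi(t_j+\cdot)$ and $f\in\cW_{\nu'}$ with $\Pi_\infty^\top f=0$ and $\|f\|_\infty=1$. After a shift, $|f(0)|\ge0.9$. The function $h(s)=f(s)\sinc^2((\nu-\nu')s/2)$ belongs to $\cW_\nu$ and is $O(s^{-2})$. Hence $\sup_{s\ge0}|\Pi(s)^\top h(s-t_j)|\to0$.

Pass to a subsequence along which these suprema sum to at most $\epsilon/\bar W$. Make it so sparse that, for every $s$, the terms $|h(s-t_j)|$ other than one with $t_j$ nearest to $s$ sum to at most $0.1$. Then $w=0.9\,\bar W\sum_jh(\cdot-t_j)$ belongs to $\cW_\nu$ by (P1). It satisfies $\|w\|_\infty\le\bar W$, $|\Pi^\top w|\le\epsilon$ and $|w(t_j)|\ge\bar W/2$.

(iv) Choose a unit vector $q$ with $B^\top q=0$, extend the turn to all real times, and let $u(s)=e^sR(t+s)q$ for $s\le0$. Then $\Pi(t+s)^\top u(s)=0$ and $|u(0)|=1$. Moreover, $u$ is a combination of the functions $e^{ps}$, $p\in\{1,1\pm ir\}$, with coefficients bounded uniformly in $t$.

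We approximate these functions by Carleman's method \cite{aizenberg}. Let $\chi$ be holomorphic in the right half-plane, with real part equal to the harmonic measure of the segment $i[-\nu,\nu]$. Let $h_0>0$ be the least of the three values $\operatorname{Re}\chi(p)$, and let $\mathcal P_p$ be the Poisson kernel at $p$. For $k>0$ and $s\le0$, Poisson's formula for a bounded holomorphic function gives
\[
e^{ps}=\int_\RR e^{iys}\,e^{k(\chi(iy)-\chi(p))}\,\mathcal P_p(y)\,dy .
\]
The integral over $|y|\le\nu$ defines a function on $\RR$ that has spectrum in $[-\nu,\nu]$ and is bounded by $e^k$. The rest has modulus at most $e^{-kh_0}$. Combining the three terms and taking real parts, we get $f\in\cW_\nu$ with $\|f\|_\infty\le K_1e^k$ and $|f-u|\le K_1e^{-kh_0}$ on $s\le0$.

The gust $w=\bar We^{-k}f(\cdot-t)/K_1$ is admissible. For large $k$ it satisfies $|w(t)|\ge ce^{-k}$, and $|\Pi^\top w|\le Ke^{-k(1+h_0)}$ on $[0,t]$. Choosing $k$ so that the last bound equals $\epsilon$ proves (iv) with $\gamma_0=1/(1+h_0)$.
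\end{proof}

Part (iv) shows that a fractional power of $\epsilon$ is unavoidable in Theorem~\ref{thm:main}(ii). In a steady turn with at most two probes, it excludes every uniform error bound of the form $o(1)+K\epsilon$. This is the bound that an exponentially stable linear filter with bounded gains would have if it rejected the gusts exactly.

\section{CONCLUSION}
We developed a Pitot-aided cascade observer for flights within a known envelope, with time-varying wind and a biased gyro. Under (H1) or (H2), Theorem~\ref{thm:main} gives global convergence of the attitude and bias estimates in every bounded wind, without persistent excitation. The air velocity estimate converges as well when the wind is band-limited, with a known bandwidth below $\nu^*$. Theorem~\ref{thm:limits} shows that this bandwidth and the worst-case attitude rates are sharp, as is (H1) for a single probe when the rate and force bounds are not too small. The results are theoretical: the observer has not been tested in flight, its cost grows with time, and its constants may be large near $\nu^*$. The boundary case $\nu=\nu^*$ for general motions, the best exponent $\gamma$, and the exact compensation of an accelerometer bias remain open.

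\end{document}
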